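# Near-linear convergence of the conditional independence sampler for diffusion paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional Metropolis–Hastings sampler which updates a diffusion path in overlapping blocks, using one Brownian bridge proposal per block. The diffusion has unit noise and gradient drift in any fixed dimension. It is observed exactly at times $0$ and $T$, and possibly with noise in between. We assume that its Girsanov potential is semiconvex, grows polynomially, and has an outward-pointing gradient at infinity, and that the data are uniformly controlled. The sampler is then never geometrically ergodic. Nevertheless, with blocks of inverse polylogarithmic length and started from a straight line, it reaches total variation distance $\varepsilon$ in a number of sweeps polynomial in $\log(T/\varepsilon)$. Its cost is thus linear in $T$ up to logarithmic factors. The result covers multimodal drifts, restoring forces growing like any positive power, and some non-log-concave likelihoods.

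*Keywords:* Metropolis-within-Gibbs; independence sampler; diffusion bridge; smoothing; blocking; mixing time; relative entropy

*2020 Mathematics Subject Classification:* Primary 60J22; 65C40; 60J60; 62F15

## 1. Introduction

A conditional Metropolis–Hastings sampler replaces the intractable steps of a Gibbs sampler by accept/reject steps. If each proposal ignores the current value of the component being updated, it is called a *conditional independence sampler* (CIS). Jones, Roberts and Rosenthal [12] gave conditions under which such samplers inherit ergodicity properties from the Gibbs sampler. These conditions bound the *weight*, which is the ratio of the conditional density to the proposal density. Their application was to infer the path of a scalar diffusion with bounded drift, using the Brownian bridge proposals of [17].

The bound on the weight in that application grows exponentially with the length of the path segment. In practice, long paths are therefore updated in short overlapping blocks [19]. We ask whether the resulting algorithm is efficient for nonlinear diffusions.

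Let $T$ be a positive integer, and let $\mathbb W$ be the law of the Brownian bridge in $\mathbb R^d$ from $u$ at time $0$ to $v$ at time $T$. Our target is

$$\pi(\mathrm dX)\propto\exp\Big(-\int_0^T\phi(X_t)\,\mathrm dt-\sum_{i=1}^{T-1}\psi_i(X_i)\Big)\mathbb W(\mathrm dX).\tag{1}$$

For the diffusion $\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\mathrm dB_t$, the posterior law of the path has this form with $\phi=(|\nabla U|^2-\operatorname{tr}\nabla^2U)/2$. Here $e^{-\psi_i}$ is the likelihood of an observation at time $i$. The case $\psi_i\equiv0$ is the diffusion bridge.

Let $\delta\le1/4$ be a power of $1/2$, and put $n=T/\delta$. We call $x_j=X_{j\delta}$, $0\le j\le n$, the *knots*. For an interval $I$, let $\Phi_I(X)$ be $\int_I\phi(X_t)\,\mathrm dt$ plus the terms $\psi_i(X_i)$ with $i$ in the interior of $I$.

**Algorithm 1.** (*One sweep of the blocked CIS.*)

1. Cut $[0,T]$ into blocks at the even knots. Independently on each block $I$, propose a Brownian bridge $X'$ with the current endpoint values. Accept it with probability $1\wedge\exp(\Phi_I(X)-\Phi_I(X'))$.
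2. Cut $[0,T]$ at the odd knots instead, and repeat.

Our main result, Theorem 2, holds under the growth and shape conditions of Section 2.3. Take $\delta$ to be a sufficiently large negative power of $\log(T/\varepsilon)$, and start from the straight line joining $u$ to $v$. Then $\operatorname{polylog}(T/\varepsilon)$ sweeps give accuracy $\varepsilon$ in total variation on path space. This is so although the weights are unbounded and the chain is not geometrically ergodic (Proposition 1).

The closest earlier work is that of Mider, Jenkins, Pollock and Roberts [15]. They found the relaxation time of exact block updates for Brownian and Ornstein–Uhlenbeck bridges, and studied a nonlinear example numerically. Other results need hypotheses which fail here.

- The spectral comparisons of [14] and [16] require a uniform gap for the conditional updates.
- The comparisons of [2] and [10] allow poor conditional updates on rare sets, but pay for the density of the initial law with respect to the target.
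- The entropy contraction of [1] requires log-concavity.
- The bounds of [13] and [20] for particle samplers on long time horizons assume strong mixing conditions, which exclude typical noncompact models.

In statistical mechanics, uniform logarithmic Sobolev inequalities are known for one-dimensional lattice systems with strongly confining potentials [21]. Caputo, Martinelli and Toninelli [6] used monotonicity to show that a lattice pinning model relaxes in polylogarithmic time from a flat start, although its spectral gap tends to zero. Our argument needs neither strong confinement nor monotonicity.

Section 2 contains the assumptions and a comparison theorem in which the weights need only be bounded on a set that the chain is unlikely to leave. Section 3 reduces the main theorem to two propositions. The first, proved in Section 4, is an entropy inequality for laws on paths of polylogarithmic height. The second, proved in Section 5, says that the chain stays among such paths. Section 6 gives examples.

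**Remark 1.** We do not optimise the powers of the logarithm or the dependence on $d$, and we count one block update as one unit of cost. The model parameters are fixed. Bounded drifts, nongradient drifts, and block lengths independent of $T$ are not covered.

## 2. Preliminaries

### 2.1. Background about relative entropy

Fix a reference law $\pi$. For $\nu=f\pi$, write $D(\nu)=\int f\log f\,\mathrm d\pi$; we only use this for laws for which it is finite. For a $\sigma$-field $\mathcal G$, let $D(\nu\mid\mathcal G)$ be the $\nu$-average of the relative entropy between the conditional laws given $\mathcal G$. By the chain rule, it equals $D(\nu)$ minus the relative entropy of the restrictions to $\mathcal G$. It therefore decreases as $\mathcal G$ increases. We use the standard bounds

$$\|\nu-\pi\|_{\rm TV}^2\le\tfrac12D(\nu),\qquad \mathbb E_\pi\operatorname{Var}_\pi(\sqrt f\mid\mathcal G)\le D(\nu\mid\mathcal G).\tag{2}$$

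If $\nu(G)\ge1-\eta$, then revealing $\mathbf 1_G$ adds at most its entropy, which is at most $2\sqrt\eta$, to the average relative entropy. Hence

$$(1-\eta)\,D(\nu(\cdot\mid G)\mid\mathcal G)\le D(\nu\mid\mathcal G)+2\sqrt\eta.\tag{3}$$

Given two $\sigma$-fields $\mathcal F_0$ and $\mathcal F_1$, put

$$\mathcal D(\nu)=D(\nu\mid\mathcal F_0)+D(\nu\mid\mathcal F_1).$$

The next lemma is a form of the tensorisation argument of [7].

**Lemma 1.** *Let $\pi=\bigotimes_j\pi_j$, where $\pi_j$ is the law of a pair $(e_j,o_j)$. Let $\mathcal F_0$ be generated by the $e_j$ and $\mathcal F_1$ by the $o_j$. Suppose that $c,A\ge0$, and that*

$$cD(\nu_j)+\nu_j(g_j)\le A\mathcal D(\nu_j)$$

*for every $j$ and every $\nu_j$ supported on a set $G_j$. Then $cD(\nu)+\sum_j\nu(g_j)\le A\mathcal D(\nu)$ for every $\nu$ supported on $\prod_jG_j$.*

*Proof.* Apply the hypothesis to the law of pair $j$ given the earlier pairs, average, and sum over $j$. The chain rule gives the required left-hand side. On the right, the term for $o_j$ conditions on $e_j$ and the earlier pairs. By convexity, it can only increase if we also condition on the later $e_i$. The resulting terms sum to $D(\nu\mid\mathcal F_0)$. The terms for $e_j$ are treated in the same way. ∎

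### 2.2. A comparison theorem

Suppose that, given either $\mathcal F_0$ or $\mathcal F_1$, the law $\pi$ is a product over blocks. Let $K_i$ hold $\mathcal F_i$ fixed and update these blocks independently by independence samplers.

**Theorem 1.** *Let $G$ be a set, let $A,w\ge1$, and let $k\ge1$ and $0<\eta\le1/(4k)$. Suppose that*

(i) *the block weights are at most $w$ whenever the conditioning values are those of a point in $G$;*

(ii) *$D(\nu)\le A\mathcal D(\nu)+\eta$ for all $\nu$ supported on $G$;*

(iii) *$\nu_0(G)=1$, and the chain which starts from $\nu_0$ and alternates $K_0$ and $K_1$ stays in $G$ for $2k$ steps with probability at least $1-\eta$.*

*Then*

$$\|\nu_0(K_0K_1)^k-\pi\|_{\rm TV}\le\eta+\Big[\Big(1+\frac1{Aw}\Big)^{-k}D(\nu_0)+10Aw\sqrt\eta\Big]^{1/2}.$$

*Proof.* Put $\theta=1/w$. As in [12], each block kernel is $\theta$ times the Gibbs kernel plus $1-\theta$ times another invariant kernel. For a product reference law, retaining each block with probability $1-\theta$ retains at most that fraction of the relative entropy on average. This follows from the chain rule and convexity. Thus, for $\nu$ supported on $G$,

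$$D(\nu K_i\mid\mathcal F_i)\le(1-\theta)D(\nu\mid\mathcal F_i),\qquad D(\nu K_i)\le D(\nu)-\theta D(\nu\mid\mathcal F_i).$$

Let $\nu_s$ be the law at step $s$ conditional on not having left $G$. Reading the indices of $K$ and $\mathcal F$ modulo 2, we have $\nu_{s+1}=(\nu_sK_s)(\cdot\mid G)$ and $\nu_sK_s(G)\ge1-\eta$. Set

$$d_s=(1-\eta)^sD(\nu_s),\qquad e_s=(1-\eta)^sD(\nu_s\mid\mathcal F_s),\qquad h=2\sqrt\eta.$$

By (3), and by (ii) applied to $\nu_{s+1}$,

$$d_{s+1}\le d_s-\theta e_s+h,\qquad d_{s+1}\le A(e_s+h+e_{s+1})+h.$$

These imply that $e_s+e_{s+1}\ge d_{s+2}/A-3h$, and hence that $(1+\theta/A)d_{s+2}\le d_s+5h$. Iterate, and use $(1-\eta)^{2k}\ge1/2$ and (2). ∎

### 2.3. The target and the Markov chain kernels

We return to (1). For a differentiable function $g$, define

$$\mathcal Sg(x)=x\cdot\nabla g(x)-|x|^{1/2}|\nabla g(x)|.$$

This is the minimum of $y\cdot\nabla g(x)$ over $|y-x|\le|x|^{1/2}$. We assume that $\phi$ and the $\psi_i$ are $C^2$, and that there are constants $\kappa,q,R_0\ge1$ and $0\le p'<p\le2$ with the following properties.

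**(A1)** $\nabla^2\phi\succeq-\kappa I$, $\psi_i\ge0$ for all $i$, and $|u|,|v|\le R_0$.

**(A2)** The functions $\phi$ and $\psi_i$, and their first two derivatives, are bounded in norm by $\kappa(1+|x|)^q$.

**(A3)** If $|x|\ge R_0$, then $\mathcal S\phi(x)\ge|x|^p$ and $\mathcal S\psi_i(x)\ge-|x|^{p'}$ for all $i$.

By (A3), $\phi$ is bounded below and tends to infinity. No convexity is required on any bounded set.

Let $\mathcal F_0$ and $\mathcal F_1$ be generated by the even and the odd knots. Let $K_0$ and $K_1$ be the two *half-sweeps* of Algorithm 1, and put $P_{\rm CIS}=K_0K_1$.

We work with a large parameter $L\ge\log T$ and a large fixed exponent $a$. Except in Proposition 1,

$$\delta\text{ is the largest power of }\tfrac12\text{ not exceeding }L^{-a},\qquad H=L^{10}.\tag{4}$$

Positive constants $c,C$ depend only on $d$, $a$, and the constants in (A1)–(A3). A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-rL})$ for every $r$, uniformly in $T\le e^L$. A sum of $e^{CL}$ uniformly negligible terms is negligible.

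We write $f\lesssim g$ if $f\le L^Cg$ for large $L$, with $C$ *independent of $a$*. We take $a$ so large that each such factor $L^C$ below is at most $\delta^{-1/1000}$.

### 2.4. Embedded skeletons

Fix a power $\Delta\le1$ of $1/2$ with $\kappa\Delta^2\le1$. For $s\le\Delta$, let

$$W_s(x,y)=\frac{|x-y|^2}{2s}-\log\mathbb E\exp\Big(-\int_0^s\phi(X_t)\,\mathrm dt\Big),$$

where $X$ is a Brownian bridge from $x$ to $y$. We call the corresponding tilted law a *short bridge*.

By (A1), a short bridge is a log-concave tilt of a Gaussian law whose covariance is at most twice that of the Brownian bridge. The Brascamp–Lieb inequalities [4, Theorems 4.1 and 5.1] say that a log-concave tilt preserves the Gaussian Poincaré inequality, and does not increase centred absolute moments, of order at least one, of linear functionals. By finite-dimensional approximation, we obtain two facts, uniformly in the endpoints.

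**(B1)** For each $r\ge1$, a short bridge satisfies $\mathbb E|X_t-\mathbb EX_t|^r\le C_r$.

**(B2)** The knots of a short bridge, or of independent short bridges, satisfy $\operatorname{Var}F\le C\delta^{-1}\mathbb E|\nabla F|^2$.

The knots at multiples of $\Delta$ are called *sites*. All sites are even knots, and all observations are made at sites. A *stretch* of length $\ell$ is the portion of the path between two sites $\ell\Delta$ apart in time, conditional on its endpoints $y_0,y_\ell$. Its interior sites $y=(y_1,\dots,y_{\ell-1})$ have density proportional to $e^{-S(y)}$. Here $S$ is $\sum_iW_\Delta(y_i,y_{i+1})$ plus the observation terms at the interior sites.

## 3. Convergence properties of the blocked CIS

### 3.1. Failure of geometric ergodicity

We first show that the results of [12] cannot apply.

**Proposition 1.** *Under (A1)–(A3), $P_{\rm CIS}$ is not geometrically ergodic for any $T$ or $\delta$.*

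*Proof.* Consider paths whose knots have norm greater than $r$ at noninteger times and less than $R_0+1$ at integer times. By using narrow spikes, we can also require $\Phi_I(X)<C$ for every block, with $C$ independent of $r$. These paths form a nonempty open set, which has positive $\pi$-measure.

Every block has an endpoint of norm greater than $r$. Since $\phi\to\infty$ and $\psi_i\ge0$, the proposed value $\Phi_I(X')$ tends to infinity in probability as $r\to\infty$, uniformly over this set. Thus $\operatorname{ess\,sup}_XP_{\rm CIS}(X,\{X\})=1$. For an irreducible chain with a nonatomic invariant law, this excludes geometric ergodicity [18, Section 5]. ∎

### 3.2. Convergence from the straight line

Let $X^0$ be the straight line from $u$ to $v$.

**Theorem 2.** *Assume (A1)–(A3). There is $a_0$ such that, for every $a\ge a_0$, there are $b$ and $L_0$ with the following property. Let $T\ge1$ be an integer, let $0<\varepsilon<1$, put $L=\max\{L_0,\log(T/\varepsilon)\}$, and choose $\delta$ by (4). Then*

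$$\|P_{\rm CIS}^k(X^0,\cdot)-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }k\ge L^b.$$

*In particular, $O(TL^{a+b})$ block updates suffice. The constant $a_0$ depends only on $d$ and the constants in (A1)–(A3), while $b$ and $L_0$ depend also on $a$.*

For $r=1,2$, let

$$G_r=\Big\{X:\ \sup_t|X_t|\le rH,\ \max_j|x_{j+1}-x_j|\le r\delta^{1/3}\Big\},\qquad\tilde\pi=\pi(\cdot\mid G_2).$$

Given $\mathcal F_0$ or $\mathcal F_1$, the constraints defining $G_2$ act separately on the blocks.

**Lemma 2.** *Suppose that the endpoints of a block are those of a path in $G_1$. Then the weight of the Brownian bridge proposal for $\tilde\pi$ is at most 2. The conditional $\pi$-probability that the block violates the constraints of $G_2$ is negligible.*

*Proof.* The proposal violates the constraints with probability at most $C\exp(-c\delta^{-1/3})$. Among segments which satisfy them, the oscillation of $\Phi_I$ is $\lesssim\delta^{1/3}$. This proves the first claim. Also, $\Phi_I\lesssim1$ on those segments and $\Phi_I\ge-C$ everywhere, which proves the second. ∎

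The next two propositions are proved in Sections 4 and 5.

**Proposition 2.** *The probability $\pi(G_1^c)$ is negligible. With reference law $\tilde\pi$, every $\nu$ supported on $G_1$ satisfies*

$$D(\nu)\le L^C\mathcal D(\nu)+\mathrm{negl}.$$

**Proposition 3.** *Fix any $b\ge2$, and start Algorithm 1 from $X^0$. Outside an event of negligible probability, all states and proposals in the first $L^b$ half-sweeps satisfy the constraints of $G_1$, and every block accepts a proposal in the first $k_0=2\lceil L\rceil$ half-sweeps.*

*Proof of Theorem 2.* By Proposition 3, the samplers for $\pi$ and $\tilde\pi$ can be coupled to agree for any fixed power of $L$ sweeps, except with negligible probability. Let $\nu_0$ be the law after $k_0$ half-sweeps, conditional on the conclusions of Proposition 3 holding up to that time.

To bound $D(\nu_0)$, describe a path by its knots and its $n$ deviations from linear interpolation. Take as base measure Lebesgue measure for the interior knots and independent Brownian bridges for the deviations.

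There are at most $2^{nk_0}$ patterns of acceptances. Fix one in which every block accepts at least once, and apply it to the proposals deterministically. The final deviations are then independent Brownian bridges, independent of the knots. Order the knots by their last accepted update. Each has conditional density at most $\delta^{-d/2}$ given the earlier ones.

Summing over patterns, $\nu_0$ has density at most $\exp(nL^C)$. On $G_1$, the density of $\tilde\pi$ is at least $\exp(-nL^C)$. Hence $D(\nu_0)\le e^{2L}$ for large $L$.

Apply Theorem 1 to $\tilde\pi$, with $G=G_1$, $w=2$, $A=L^C$, and $k=\lceil AL^2\rceil$. Its hypotheses hold with negligible $\eta$, by Lemma 2 and Propositions 2 and 3. The resulting bound is negligible, and so is $\|\tilde\pi-\pi\|_{\rm TV}$. For $L\ge L_0$, the total error is at most $e^{-L}\le\varepsilon$. Further sweeps cannot increase it. ∎

## 4. The entropy inequality

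Throughout this section, expectations are taken under the law of the stretch or short bridge in question.

### 4.1. Dilation of a stretch

We first show that the density of a large path increases when the path is contracted towards the origin.

**Lemma 3.** *If $\ell\ge2$, $h\ge1$, and $|y_0|,|y_\ell|\le h$, then*

$$y\cdot\nabla S(y)\ge c\sum_{i=1}^{\ell-1}|y_i|^p+c\ell^{-2}|y|^2-C\ell-Ch^C.$$

*Proof.* Consider the short bridge of duration $\Delta$ from $x$ to $z$, and write $W=W_\Delta$ and $m(t)=\mathbb EX_t$. Gaussian integration by parts gives $m''(t)=\mathbb E\nabla\phi(X_t)$. Differentiating the definition of $W$ then gives $\nabla_xW=-m'(0)$ and $\nabla_zW=m'(\Delta)$. Hence

$$x\cdot\nabla_xW+z\cdot\nabla_zW=\int_0^\Delta\big(|m'|^2+m\cdot\mathbb E\nabla\phi(X_t)\big)\,\mathrm dt.\tag{5}$$

Put

$$\Gamma=\int_0^\Delta\Big(|m'|^2+\mathbb E\big[|X_t|^p+|X_t|^{1/2}|\nabla\phi(X_t)|\big]\Big)\mathrm dt.$$

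We have $|X_t-m||\nabla\phi(X_t)|\le\frac12|X_t|^{1/2}|\nabla\phi(X_t)|$ unless $|X_t|\le4|X_t-m|^2$. In that case, the left-hand side is bounded by a polynomial in $|X_t-m|$. By (A3) and (B1), the quantity (5) is therefore at least $\Gamma/2-C$.

Next, $|\nabla_xW|\le|x-z|/\Delta+\int\mathbb E|\nabla\phi(X_t)|\,\mathrm dt$. Separating the cases $|X_t|^{1/2}\ge4h$ and $|X_t|^{1/2}<4h$, we find that $h|\nabla_xW|\le\Gamma/4+Ch^C$. The same holds for $\nabla_zW$.

Finally, $\Gamma\ge|x-z|^2$ and $\Gamma\ge c|x|^p-C$. For the second bound, either $\Gamma>|x|^2/4$, or else $|m(t)|\ge|x|/2$ for all $t$ and (B1) applies.

Sum (5) over the intervals of the stretch, and subtract the two terms belonging to its endpoints. The observations contribute at least $-\sum_i(|y_i|^{p'}+C)$, which is absorbed because $p'<p$. To finish, use

$$|y|^2\le2\ell h^2+2\ell^2\sum_i|y_{i+1}-y_i|^2.\qquad∎$$

For a constant $R\ge R_0$ chosen below, call a site *low* if its norm is at most $R$. Let $\mathcal B$ be the event that more than $\ell/100$ interior sites of a stretch are not low. The next argument is a weighted form of the Lyapunov method of [3].

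**Lemma 4.** *There are $R$ and $C_0$ such that, if $h\ge1$, the endpoints have norm at most $h$, and $\ell\ge C_0h^{C_0}$, then*

$$\mathbb E[F^2\mathbf 1_{\mathcal B}]\le C\ell^2\,\mathbb E|\nabla F|^2+Ce^{-c\ell}\,\mathbb EF^2$$

*for smooth functions $F$ of the interior sites. In particular, $\Pr(\mathcal B)\le Ce^{-c\ell}$.*

*Proof.* Choose a smooth nondecreasing $\chi$ which is 0 on $[0,R/2]$, is 1 on $[R,\infty)$, and satisfies $r\chi'(r)\le4$. Put $N=\sum_i\chi(|y_i|)$ and $g=1\wedge e^{N-\ell/100}$. Then $y\cdot\nabla g\le4\ell g$.

By approximation, we may take $F$ to have compact support. Integration by parts gives

$$\mathbb E\big[F^2\big(g\,y\cdot\nabla S-d(\ell-1)g-y\cdot\nabla g\big)\big]=2\,\mathbb E[gF\,y\cdot\nabla F].\tag{6}$$

The right-hand side is at most $\frac c2\ell^{-2}\mathbb E[gF^2|y|^2]+C\ell^2\mathbb E|\nabla F|^2$, with $c$ as in Lemma 3. Hence

$$\mathbb E\big[F^2g\,\big(c(R/2)^pN-C_1\ell\big)\big]\le C\ell^2\,\mathbb E|\nabla F|^2,$$

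where $C_1$ does not depend on $R$. Choose $R$ with $c(R/2)^p\ge200(C_1+1)$. The factor multiplying $F^2$ is at least 1 on $\mathcal B$, and nonnegative when $N\ge\ell/200$. Otherwise it is at least $-C_1\ell e^{-\ell/200}$. ∎

**Lemma 5.** *The probability $\pi(G_1^c)$ is negligible.*

*Proof.* The sites at $0$ and $T$ are low. By Lemma 4 and a union bound over pairs of sites, consecutive low sites are fewer than $L^2$ sites apart, except with negligible probability.

A stretch with low endpoints and $\ell\le L^2$ has density at most $e^{C\ell}$ with respect to the Brownian bridge. Indeed, $\phi$ and the $\psi_i$ are bounded below, and the Brownian bridge stays within radius $R+1$ with probability at least $e^{-C\ell}$. That bridge violates the constraints of $G_1$ with probability at most $e^{-L^3}$. Another union bound completes the proof. ∎

### 4.2. A polynomial Poincaré inequality

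Let $Z_{ij}(x,z)=\int e^{-S(y)}\,\mathrm dy$ for the stretch from value $x$ at site $i$ to value $z$ at site $j$.

**Lemma 6.** *Suppose that $i,i',j,j'$ lie in a stretch of length $\ell$, where $\ell$ is large, and that*

$$\min(j,j')-\max(i,i')\ge\ell/10\ge C_0h^{C_0}$$

*for some $h\ge1$. If $x,x',z,z'$ have norm at most $h$, then*

$$Z_{ij}(x,z)\,Z_{i'j'}(x',z')=(1+O(e^{-c\ell}))\,Z_{ij'}(x,z')\,Z_{i'j}(x',z).$$

*Proof.* The left-hand side is an integral over two independent skeletons. When both its arguments are low, $e^{-W_\Delta}$ lies between positive constants $c_1$ and $C_2$. On each interval common to the two skeletons, write the product of the two factors $e^{-W_\Delta}$ as

$$c_1^2\,\mathbf 1\{\text{all four sites are low}\}+\text{a nonnegative remainder}.$$

Expand the product, and call an interval *marked* if the first term is chosen.

Exchanging the two skeletons after the first marked interval preserves the integrand. So the terms with a mark contribute equally to the two products in the statement. If neither skeleton is in its event $\mathcal B$, then at least $\ell/20$ common intervals have four low sites. Given the skeletons, these are marked independently, each with probability at least $c_1^2/C_2^2$. By Lemma 4, the unmarked term is a fraction $O(e^{-c\ell})$ of either product. ∎

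We now bisect a stretch, cutting only at low sites. The idea of cutting at a favourable random location comes from the study of constrained spin systems [5].

**Lemma 7.** *A stretch with low endpoints satisfies $\operatorname{Var}F\le C\ell^C\,\mathbb E|\nabla F|^2$ for smooth functions of its interior sites.*

*Proof.* Let $\gamma(\ell)$ be the supremum of the Poincaré constants over such stretches of length at most $\ell$. For bounded $\ell$, Lemma 3 and (6) with $g=1$ give

$$\mathbb EF^2\le C\,\mathbb E|\nabla F|^2+C\,\mathbb E[F^2\mathbf 1\{|y|\le C\}].$$

The density is bounded above and below on this ball. Subtracting a constant from $F$ and using the Poincaré inequality on the ball, we see that $\gamma(\ell)$ is bounded for bounded $\ell$.

For large $\ell$, let $\tau^-$ be the first low site in $[\ell/5,2\ell/5]$, and $\tau^+$ the last low site in $[3\ell/5,4\ell/5]$. The event $E$ that both exist contains $\mathcal B^c$. Let $F^-$ be the conditional mean of $F$ given the skeleton up to $\tau^-$. Let $F^+$ be its conditional mean given the skeleton from $\tau^+$ onwards. In each case, the unrevealed part is a stretch with low endpoints, so

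$$\mathbb E[(F-F^\pm)^2\mathbf 1_E]\le\gamma(4\ell/5)\,\mathbb E|\nabla F|^2.$$

Given $E$, the two revealed parts interact only through $Z_{\tau^-\tau^+}$. By Lemma 6, their joint law is within a constant factor of a product law. Hence, for some constant $r$,

$$\mathbb E[(F^--r)^2\mathbf 1_E]\le C\,\mathbb E[(F^--F^+)^2\mathbf 1_E].$$

It follows that $\mathbb E[(F-r)^2\mathbf 1_E]\le C\gamma(4\ell/5)\,\mathbb E|\nabla F|^2$. Add the inequality of Lemma 4 for $F-r$, and absorb its last term. This gives $\gamma(\ell)\le C\gamma(4\ell/5)+C\ell^2$, so $\gamma$ grows at most polynomially. ∎

### 4.3. From variance to entropy

Until the last step of the proof of Proposition 2, we make the additional assumption

$$\sup_x\|\nabla^2\phi(x)\|\le L^C.\tag{7}$$

In the next lemma, the reference law is that of all the interior knots of a stretch.

**Lemma 8.** *Consider a stretch of length $\ell\le L^C$ whose endpoints have norm at most $H$. Let $\nu$ be supported on configurations whose knots all have norm at most $H$. Then*

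(i) *$D(\nu)\le\mathcal D(\nu)+L^C$;*

(ii) *$D(\nu)\le L^C\mathcal D(\nu)+\mathrm{negl}$ if the endpoints are low;*

(iii) *$\nu(\mathcal B)\le L^C\mathcal D(\nu)+\mathrm{negl}$ if $\ell\ge\max(L^2,C_0H^{C_0})$.*

*Proof.* *Step 1: smoothing.* Let $\mathcal V(F)=\sum_{i=0}^1\mathbb E\operatorname{Var}(F\mid\mathcal F_i)$. For bounded $F$, put

$$F_1=\mathbb E[F\mid\mathcal F_1],\qquad F_2=\mathbb E[F_1\mid\mathcal F_0],\qquad F_3=\mathbb E[F_2\mid\text{sites}].$$

We claim that

$$\mathbb E(F-F_3)^2+\mathbb E|\nabla F_3|^2\le L^C\mathcal V(F).\tag{8}$$

Let $e^{-S_*}$ be the density of the knots. By (7) and (B1), the second derivatives of $W_\delta$ are bounded by $L^C$. Let $y$ denote either the even knots or the sites. As in the two-scale method [11],

$$\nabla_y\mathbb E[g\mid y]=\mathbb E[\nabla_yg\mid y]-\operatorname{Cov}(g,\nabla_yS_*\mid y).$$

The observation terms are constant given $y$. By (B2) and the Cauchy–Schwarz inequality, the covariance has squared norm at most $L^C\operatorname{Var}(g\mid y)$.

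The triangle inequality gives $\mathbb E(F-F_1)^2+\mathbb E(F_1-F_2)^2\le C\mathcal V(F)$. Since $F_1$ does not depend on the even knots, the formula gives $\mathbb E|\nabla F_2|^2\le L^C\mathcal V(F)$. Using (B2), and then the formula with $g=F_2$, proves (8).

By (8), Lemmas 4 and 7 hold for functions of the knots, with the gradient term replaced by $L^C\mathcal V(F)$. Truncation extends them to square integrable $F$. Let $f$ be the density of $\nu$, take $F=\sqrt f$, and use (2). This proves (iii). For low endpoints, it also gives

$$\mathbb E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f\le L^C\mathcal D(\nu).\tag{9}$$

*Step 2: large values of the density.* Where all knots have norm at most $H$, their reference density lies between $\exp(-L^C)$ and $\exp(L^C)$. On this set, it is therefore at most $e^A$ times the product of its even and odd marginals, for some $A$ with $L^2\le A\le L^C$. Put

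$$f_i=\mathbb E[f\mid\mathcal F_i],\qquad r_1=\log(f_0f_1/f),\qquad r_2=\log(f/f_1).$$

Then $\log f_0=r_1+r_2$, $\nu(e^{r_1})\le e^A$, and $\nu(r_2)=D(\nu\mid\mathcal F_1)$. Since

$$D(\nu)=D(\nu\mid\mathcal F_0)+\nu(\log f_0),$$

Jensen's inequality gives (i).

For $s\le e^{4A}$, we have $s\log s-s+1\le CA(\sqrt s-1)^2$. Passing to a marginal does not increase Hellinger distance, so

$$\nu(\log f_0)\le CA\,\mathbb E(\sqrt f-1)^2+2\nu(r_1\mathbf 1\{r_1>2A\})+2\nu(r_2\mathbf 1\{r_2>2A\}).$$

The second term is at most $4Ae^{-A}$, which is negligible. The third is at most $4D(\nu\mid\mathcal F_1)$, because $s\log s\le2(s\log s-s+1)$ for $s\ge e^2$. Now (9) gives (ii). ∎

### 4.4. Extension to the whole path

*Proof of Proposition 2.* The first claim is Lemma 5. For the second, we begin with reference law $\pi$ and assume (7). Each of $D(\nu)$, $D(\nu\mid\mathcal F_0)$, and $D(\nu\mid\mathcal F_1)$ equals its analogue for the knots plus $D(\nu\mid\text{all knots})$. It therefore suffices to consider laws on the knots.

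*Step 1: choosing cuts.* Let $\ell=\lceil\max(L^2,10C_0H^{C_0})\rceil$. If $T/\Delta\le20\ell$, Lemma 8(ii) applies directly. Otherwise, take as *centres* the sites $5\ell,10\ell,\dots$ which are at least $5\ell$ sites from the right endpoint. The *window* of a centre extends $\ell$ sites to either side.

From each centre, reveal the knots in both directions until a low site beyond the centre is found. If none is found in the interior of a half-window, stop at its end and record a *failure*. Let $\mathcal G_0$ and $\mathcal G_1$ be the information revealed from the even-numbered and odd-numbered centres.

Given $\mathcal G_i$, the law $\pi$ is a product of stretches of length at most $15\ell$. Their endpoints are low except at failures. Moreover, the average of $\mathcal D$ over the conditional laws given $\mathcal G_i$ is at most $\mathcal D(\nu)$. Lemmas 1 and 8(i)–(ii) give

$$D(\nu\mid\mathcal G_i)\le L^C\mathcal D(\nu)+L^C\,\mathbb E_\nu[\text{number of failures}]+\mathrm{negl}.$$

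A failure implies the event $\mathcal B$ for its half-window. Condition on all knots outside the interiors of the half-windows, and use Lemmas 1 and 8(iii). This bounds the expected number of failures by $L^C\mathcal D(\nu)+\mathrm{negl}$. Thus

$$D(\nu\mid\mathcal G_i)\le L^C\mathcal D(\nu)+\mathrm{negl},\qquad i=0,1.\tag{10}$$

*Step 2: near independence.* Let $z_0$ and $z_1$ collect the knots in the even-numbered and odd-numbered windows. Let $E$ be the event that all these knots have norm at most $H$. Apply Lemma 6 to the gaps between windows. On $E$, the density of $(z_0,z_1)$ is then a product of a function of $z_0$ and a function of $z_1$, up to a factor $1\pm\mathrm{negl}$.

Since $\pi(E^c)$ is negligible, this density is at most $1+\mathrm{negl}$ times the product of its marginals on $E$. Relative entropy is superadditive for a product reference law, so

$$D(\nu|_{\mathcal G_0})+D(\nu|_{\mathcal G_1})\le D(\nu)+\mathrm{negl}.$$

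Equivalently, $D(\nu)\le D(\nu\mid\mathcal G_0)+D(\nu\mid\mathcal G_1)+\mathrm{negl}$. With (10), this proves the inequality for $\pi$ under (7).

*Step 3: removing (7).* Let $\chi$ be a smooth cutoff at scale $H$ which is 1 for $|x|\le4H$ and 0 for $|x|\ge5H$. Let $\varrho$ be $C^2$, with $\varrho=0$ on $[0,2H]$, $0\le\varrho''\le1$, and $\varrho''=1$ on $[3H,\infty)$. Set

$$\hat\phi(x)=\chi(x)\phi(x)+H^{q+1}\varrho(|x|).$$

The added term is convex with an outward radial gradient. For $|x|\ge4H$, its gradient and Hessian dominate those of $\chi\phi$. Hence $\hat\phi$ satisfies (7), and satisfies (A1)–(A3) with constants independent of $L$.

The inequality therefore holds for the corresponding target $\hat\pi$, and $\hat\pi(\cdot\mid G_2)=\tilde\pi$. Changing the reference law from $\hat\pi$ to $\tilde\pi$ decreases $D(\nu)$. It changes $D(\nu\mid\mathcal F_i)$ by $\mathbb E_\nu\log\hat\pi(G_2\mid\mathcal F_i)$, which is negligible by Lemma 2 applied to $\hat\pi$. ∎

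## 5. Confinement of the sampler

The proposals do not involve $\phi$, so any restoring force must come from rejections. We show that rejections are rare, and that their average effect is a force $-\nabla\phi$. All times in this section are at most a fixed power of $L$.

### 5.1. The recursion for the knots

Write $x^k_j$ for knot $j$ after half-sweep $k$. That half-sweep updates the interior knots with $j\equiv k\pmod2$. The proposed knot is the average of its two neighbours plus $\xi_j^k\sim N(0,\delta I/2)$. The rest of the proposal is linear interpolation plus independent Brownian bridges of duration $\delta$. It is rejected if an independent uniform variable exceeds $e^{-\Lambda}$, where $\Lambda=\Phi_I(X')-\Phi_I(X)$.

Replace any Gaussian input whose supremum norm exceeds $L\sqrt\delta$ by zero. This alters the chain only with negligible probability, and the inputs remain centred and sub-Gaussian. The path then stays within $L\sqrt\delta$ of the linear interpolation of its knots. In one half-sweep, the largest norm of a knot grows by at most $L\sqrt\delta$. Each increment between adjacent knots is at most the largest previous increment in its block plus $L\sqrt\delta$.

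Put $J=L^{11}\sqrt\delta$. Call a state *regular* if its knots have norm at most $H/2$ and its increments have norm at most $J$. Let $\vartheta$ be the first time at which the state is not regular.

Let $Q$ be the operator which averages the two neighbours of an interior index and fixes the indices $0$ and $n$. Let $\zeta_j^k$ be the proposed displacement of knot $j$, and put $s^k_j=\zeta^k_j\mathbf 1\{\text{rejection}\}$. Then

$$x^k_j=(Qx^{k-1})_j+\xi^k_j-s^k_j,\qquad j\equiv k\pmod2.\tag{11}$$

Let $O$ be the set of interior knots at integer times, and put $\omega_j=\delta^2+\delta\mathbf 1_O(j)$. Let $M$ be an even integer within 2 of $\delta^{-1/100}$. During the $M$ half-sweeps following a regular state, all paths and proposals satisfy the constraints of $G_1$, and

$$|\zeta|\lesssim\delta^{0.49},\qquad|\Lambda|\lesssim\delta^{-0.51}\omega_j.\tag{12}$$

Call an update *flagged* if its uniform variable exceeds $1-\delta^{-0.52}\omega_j$, taking $\omega=\delta^2$ for the two short end blocks. The flags are independent, and each has probability at most $2\delta^{0.48}$. When (12) holds, only flagged updates can be rejected.

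**Lemma 9.** *Outside an event of negligible probability, all increments are smaller than $J$ at all times $k\le\vartheta$.*

*Proof.* Subtract the straight line, and extend the knots to $\mathbb Z$ by odd reflection at $0$ and $n$. Then (11) holds on $\mathbb Z$, with reflected inputs. Iterate it $m_0=\min(k,1/\delta)$ times.

In the resulting expression for an increment, the inputs of age $m$ have coefficients $\dot p_m$, which are first differences of simple random walk probabilities. They satisfy

$$\max_i|\dot p_m(i)|\le\frac C{m+1},\qquad\sum_i|\dot p_m(i)|\le\frac C{\sqrt{m+1}}.$$

Since $m_0\le n$, each input appears a bounded number of times.

The initial state and the straight line contribute at most $CH\sqrt\delta$. The $\xi$ terms have sub-Gaussian variance parameter at most $C\delta$, so they contribute at most $L\sqrt\delta$, except with negligible probability.

Up to time $\vartheta$, we have $|s|\le2J\mathbf 1\{\text{flag}\}$. The sum of $|\dot p_m|$ over flags of age at least $L^3$ has mean $o(1)$, and its summands are at most $CL^{-3}$. By Chernoff's bound, it exceeds $1/8$ with negligible probability. So an increment is at most $J/2$ if there have been no flags within distance $L^3+1$ during the last $\lceil L^3\rceil$ half-sweeps.

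Now fix an increment at time $k$. If $k\le L^6$, the deterministic growth bound suffices. Otherwise, consider the last $L^6$ half-sweeps and the knots within distance $2L^6$. Except with negligible probability, this region contains fewer than $L^2$ flags. It then contains $\lceil L^3\rceil$ consecutive half-sweeps without a flag. At their end, all increments within distance $L^6+1$ are at most $J/2$. Our increment at time $k$ is therefore at most $J/2+L^7\sqrt\delta<J$. ∎

### 5.2. The mean effect of rejections

Suppose that the state $x=x^k$ is regular, where $k$ is a multiple of $M$. For even $j$, iteration of (11) gives

$$x^{k+M}_j=(Q^Mx)_j+\Xi_j-\sigma_j,\qquad\Xi=\sum_{m=1}^MQ^{M-m}\xi^{k+m},\qquad\sigma=\sum_{m=1}^MQ^{M-m}s^{k+m}.\tag{13}$$

Here $\xi$ and $s$ are zero at the boundary. Let $\bar\sigma$ be the conditional mean of $\sigma$ given the past up to time $k$.

Call $j$ *high* if $|x_j|\ge H/8$. By regularity, a high knot is more than $4M$ knots from the boundary. Put $a_j=\sum_{m=0}^{M-1}(Q^m\mathbf 1_O)_j$. Let $\psi$ denote the observation term within $M$ knots of $j$, and take $\psi=0$ if there is none.

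**Lemma 10.** *If $j$ is even and high, then*

$$\bar\sigma_j=\tfrac12M\delta^2\nabla\phi(x_j)+\tfrac12\delta a_j\nabla\psi(x_j)+e_j,\qquad|e_j|\lesssim\sum_{m=1}^Mm^{-1/2}(Q^{M-m}\omega)_j.$$

*Proof.* All expectations are conditional on the past up to time $k$. It suffices to show, for $|i-j|\le M$ and $i\equiv m\pmod2$, that

$$\Big|\mathbb Es^{k+m}_i-\tfrac12\delta^2\nabla\phi(x_j)-\tfrac12\delta\mathbf 1_O(i)\nabla\psi(x_j)\Big|\lesssim m^{-1/2}\omega_i.\tag{14}$$

For this update, $\mathbb Es=\mathbb E[\zeta(1-e^{-\Lambda})^+]$. The integral of $X'-X$ over the block is $\delta\zeta+\eta$, where $\eta$ is the integral of the new interpolating bridges minus that of the old ones. Put

$$\Lambda_0=\nabla\phi(x_j)\cdot(\delta\zeta+\eta)+\mathbf 1_O(i)\nabla\psi(x_j)\cdot\zeta.$$

On this block, both paths are within distance $\lesssim\delta^{0.48}$ of $x_j$. By (12) and Taylor's theorem,

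$$|\mathbb Es-\mathbb E[\zeta\Lambda_0^+]|\lesssim\delta^{0.46}\omega_i.$$

Compare with the *linear chain*, which starts from the same state at time $k$, uses the same inputs, and accepts everything. It has the same $(\zeta,\eta)$ unless an earlier update within distance $M+1$ of $i$ was flagged. That event has probability at most $CM^2\delta^{0.48}$. Passing to the linear chain therefore costs $\lesssim\delta^{0.44}\omega_i$. Restoring its untruncated inputs costs a negligible amount.

For $m=1$, regularity gives $\mathbb E|\zeta\Lambda_0|\lesssim\omega_i$, which proves (14). For $m\ge2$, we have $\zeta=\xi_i^{k+m}-z$ in the linear chain, where

$$z=\big((I-Q^2)x^{k+m-2}\big)_i-(Q\xi^{k+m-1})_i.$$

The variables $\xi_i^{k+m}$, $z$, and $\eta$ are independent and Gaussian, and $\eta$ is centred with standard deviation of order $\delta^{3/2}$. Summation by parts gives

$$|\mathbb Ez|=\big|\big((I-Q^2)Q^{m-2}x\big)_i\big|\le CJm^{-1/2}.$$

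By Parseval's identity, each coordinate of $z$ has variance

$$\frac\delta2\Big\langle\cos^2t+\sin^4t\sum_{l=0}^{m-3}\cos^{2l}t\Big\rangle=\frac\delta2\Big(1-\big\langle\sin^2t\,\cos^{2m-4}t\big\rangle\Big)=\frac\delta2\big(1+O(m^{-3/2})\big),$$

where the brackets denote the average over a period.

So $z$ can be coupled to an $N(0,\delta I/2)$ variable with $L^2$ error $\lesssim\sqrt{\delta/m}$. This replacement changes $\mathbb E[\zeta\Lambda_0^+]$ by $\lesssim m^{-1/2}\omega_i$. After it, $(\zeta,\eta)$ is symmetric and $\mathbb E\zeta\zeta^\top=\delta I$. Therefore

$$\mathbb E[\zeta\Lambda_0^+]=\tfrac12\mathbb E[\zeta\Lambda_0]=\tfrac12\delta^2\nabla\phi(x_j)+\tfrac12\delta\mathbf 1_O(i)\nabla\psi(x_j).\qquad∎$$

### 5.3. A maximum principle

We now subtract the solution of a linear equation driven by the noise, a device familiar from stochastic quantisation [8]. The remainder can be bounded deterministically.

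*Proof of Proposition 3.* Add a superscript $r$ to the quantities in (13) and Lemma 10 when $k=rM$. Set $e^r_j=0$ if $j$ is not high. If the state at time $rM$ is not regular, set $\sigma^r=\bar\sigma^r=e^r=0$. Put $\lambda=\frac12H^{-3/2}M\delta^2$, and define on the even knots

$$Y^0=0,\qquad Y^{r+1}=(1-\lambda)Q^MY^r+\Xi^r-(\sigma^r-\bar\sigma^r)-e^r.$$

*Step 1: $|Y^r_j|\le L^{4.8}$ for all $r,j$, except with negligible probability.* Between interior indices, $Q^m$ is dominated by the simple random walk kernel. Its entries there are at most $C(m+1)^{-1/2}$, and $(Q^m\omega)_j\le C(\delta^2+\delta(m+1)^{-1/2})$. Also,

$$\sum_{l\ge0}(1-\lambda)^l\lesssim\frac1{M\delta^2},\qquad\sum_{l\ge0}\frac{(1-\lambda)^l}{\sqrt{lM+1}}\lesssim\frac1{M\delta}.\tag{15}$$

The contribution of $\Xi$ has sub-Gaussian variance parameter at most $C\delta\sqrt{M/\lambda}\le CH^{3/4}$. It is thus at most $LH^{3/8}=L^{4.75}$, except with negligible probability. By Lemma 10 and (15), the contribution of $e$ is $\lesssim M^{-1/2}$, and hence at most 1.

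For the remaining term, (12) gives $|\sigma^r_j|\lesssim\delta^{0.48}$. The bound on the flag probabilities shows that its conditional second moment is $\lesssim\delta^{1.44}$. Given the past, the $\sigma^r_j$ with $j$ in one residue class modulo $4M$ are independent.

Each class therefore contributes a martingale sum with increments $\lesssim\delta^{0.48}$. By (15), its total conditional variance is $\lesssim\delta^{0.44}$. Freedman's inequality [9] says that a real martingale with increments at most $\rho$ and total conditional variance at most $V$ deviates by $t$ with probability at most $2\exp(-t^2/(2V+2\rho t))$. Take $t=\delta^{0.1}$, and sum over coordinates and classes. The total is at most 1, except with negligible probability.

*Step 2: the remainder.* Put $V^r=x^{rM}-Y^r$ and $B=H^{p'}+1$. To offset the observations, use the barrier

$$\beta_j=B\big(j\delta-\lfloor j\delta\rfloor-\tfrac12\big)^2.$$

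At interior indices, $Q\beta-\beta=B(\delta^2-\delta\mathbf 1_O)$. On the event of Step 1, we show by induction that

$$|V^r_j|^2\le(H/4)^2+\beta_j\qquad\text{for all even }j,\text{ whenever }rM<\vartheta.\tag{16}$$

This holds for $r=0$. Suppose it holds for $r$, and write $x=x^{rM}$. A knot moves by at most 1 in $M$ half-sweeps. So if $j$ is not high, then $|V_j^{r+1}|\le H/8+1+L^{4.8}\le H/4$.

If $j$ is high, put $y=(Q^MV^r)_j$. Jensen's inequality and (16) give

$$|y|^2\le(H/4)^2+\beta_j+B(M\delta^2-\delta a_j).$$

Moreover, $|y-x_j|\le MJ+L^{4.8}\le|x_j|^{1/2}$. By (A3),

$$y\cdot\nabla\phi(x_j)\ge(H/8)^p,\qquad y\cdot\nabla\psi(x_j)\ge-H^{p'}.$$

By (13) and Lemma 10,

$$V^{r+1}_j=y+\lambda(Q^MY^r)_j-\tfrac12M\delta^2\nabla\phi(x_j)-\tfrac12\delta a_j\nabla\psi(x_j).$$

For large $L$, we have $2\lambda|y|L^{4.8}\le M\delta^2$ and $|V^{r+1}_j-y|^2\le M\delta^2+\delta a_j$. Expanding the square,

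$$|V_j^{r+1}|^2\le|y|^2-M\delta^2\big((H/8)^p-2\big)+B\delta a_j\le(H/4)^2+\beta_j,$$

since $(H/8)^p\ge B+2$. This proves (16).

*Step 3: conclusion.* Since $p'<2$, (16) and Step 1 show that the even knots have norm at most $H/3$ at times $rM<\vartheta$. The odd knots are within $J$ of them. During the next $M$ half-sweeps, the largest norm grows by at most $ML\sqrt\delta$. So the height condition cannot fail at time $\vartheta$. By Lemma 9, neither can the increment condition.

Thus, outside an event of negligible probability, every state is regular, and all states and proposals satisfy the constraints of $G_1$. A given block is flagged at each of its first $\lceil L\rceil$ updates with probability at most $(2\delta^{0.48})^L$. This is negligible, which proves the last assertion. ∎

## 6. Application to Bayesian inference for diffusions

Consider

$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\mathrm dB_t,\qquad U\in C^4(\mathbb R^d).$$

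Suppose that, outside some ball, $U$ is either $c|x|^{1+\gamma}$ with $c,\gamma>0$, or a nonconstant polynomial in $|x|^2$ with positive leading coefficient. In the second case, let $1+\gamma$ be its degree in $|x|$. Inside the ball, $U$ is arbitrary and may have any number of wells.

We observe $X_0=u$ and $X_T=v$. At any subset of the integer times in between, we have conditionally independent observations $y_i$ from one of the following fixed models.

(a) $y_i=X_i$ plus isotropic Gaussian or Student noise.

(b) $y_i=|X_i|^2$ plus Gaussian noise.

(c) If $\gamma>1/2$: $y_i$ is a linear function of $X_i$, such as one coordinate, plus nondegenerate Gaussian noise.

**Theorem 3.** *Suppose that $u$, $v$, and the $y_i$ are bounded by a constant independent of $T$. Choose $\delta$ as in Theorem 2, and start Algorithm 1 from the straight line. Then it samples the posterior law of the entire path to total variation accuracy $\varepsilon$ in at most $CT(1+\log(T/\varepsilon))^C$ block updates, where $C$ does not depend on $T$ or $\varepsilon$.*

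*Proof.* By Girsanov's formula, the posterior is (1). Outside a ball, $\phi$ is a finite sum of powers of $|x|$ whose leading term is a positive multiple of $|x|^{2\gamma}$. Its Hessian is therefore bounded below, and it satisfies (A2). Also, $\mathcal S\phi(x)\ge|x|^p$ for large $|x|$ whenever $p<\min(2\gamma,2)$.

After dropping normalising constants, the $\psi_i$ are nonnegative and satisfy (A2) uniformly. In cases (a) and (b), for large $|x|$, the gradient $\nabla\psi_i(x)$ is a positive multiple of $x-y_i$ or of $x$. Hence $\mathcal S\psi_i(x)\ge0$ there, and we take $p'=0$. In case (c), completing the square gives $\mathcal S\psi_i(x)\ge-C(1+|x|)$, and we take $1<p'<p<\min(2\gamma,2)$. Theorem 2 now applies. ∎

**Example 1.** The double-well diffusion $\mathrm dX_t=(X_t-X_t^3)\,\mathrm dt+\mathrm dB_t$ is covered, both as a bridge and with bounded data from model (b). In the second case, the noisy observations carry no information about which well is occupied. The sampler has no geometric rate of convergence, yet it produces an accurate draw of the whole path in polylogarithmically many sweeps.
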